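# A Pigeonhole Proof that Testing and Improving Cuts are Equivalent

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hohmann and Kern proved that, for graphs with nonnegative edge weights, each of these tasks reduces to the other in polynomial time:

1) testing whether a given cut has maximum weight;
2) performing this test and, if the answer is negative, exhibiting a heavier cut.

We derive their theorem from a single use of the pigeonhole principle. On a graph with $n$ vertices, task 2 takes at most $2n$ tests, whatever the weights are. We also give short proofs of their two applications: an approximation algorithm that uses the test as an oracle, and the NP-hardness (under Turing reductions) of the test for unweighted graphs.

**Key words:** Max-cut, optimality test, augmentation, self-reduction.

**Zusammenfassung:** Nach Hohmann und Kern lässt sich bei nichtnegativen Kantengewichten mit Hilfe eines Optimalitätsorakels jeder nicht optimale Schnitt in Polynomialzeit verbessern. Wir beweisen dies mit dem Schubfachprinzip und leiten auch die Folgerungen für Approximation und ungewichtete Graphen neu her.

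## 1 Introduction

Let $G=(V,E)$ be a connected graph with $n$ vertices, $m\ge 1$ edges and weights $w:E\to\mathbb R_{\ge 0}$. A *cut* is the set of edges running between the two *sides* of a bipartition of $V$, where one side may be empty. The Max-Cut Problem asks for a cut of largest weight. Such a cut is called *optimal*, and all others are *suboptimal*.

Consider an oracle that receives a weighted graph and a cut and reports whether the cut is optimal. Hohmann and Kern [2] showed that it can be used to improve any suboptimal cut in polynomial time. Their method needs a binary search followed by $O(m^2)$ calls. We obtain the same theorem, with at most $2n$ calls, from one observation: among three vertices on the same side of the given cut, two are also on the same side of a better cut, and these two can be merged.

Section 2 contains the whole proof. Sections 3 and 4 recover the applications in [2], and Section 5 discusses earlier work. An oracle call, an arithmetic operation and a comparison each count as one step.

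## 2 Improving a Cut

For distinct vertices $x,y$, adjacent or not, let $G/xy$ be the graph obtained by merging $x$ and $y$. The edge $xy$, if present, is deleted, and parallel edges are replaced by one edge carrying the sum of their weights. This graph is again connected, and directly from its definition:

> $(*)$ The cuts of $G/xy$ correspond one-to-one, with equal weights, to the cuts of $G$ that have $x$ and $y$ on the same side.

We give corresponding cuts the same name. The following procedure takes a suboptimal cut $C$ of $G$ as input.

```
PROCEDURE MERGE
WHILE  G has more than four vertices:
       Pick three vertices on the same side of C.
       Use the oracle to find two of them, x and y,
         such that C is suboptimal in G/xy.
       Let G := G/xy.
Find a cut heavier than C among the at most eight cuts of G.
Undo the merges and output this cut.
```

**Claim:** *If $C$ is suboptimal in $G$, then any three vertices on the same side of $C$ include two, $x$ and $y$, such that $C$ is suboptimal in $G/xy$.*

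*Proof:* Let $C'$ be heavier than $C$. Since $C'$ has only two sides, two of the three vertices, say $x$ and $y$, lie on the same side of $C'$. By $(*)$, both $C$ and $C'$ are cuts of $G/xy$, and $C'$ is still the heavier one. □

**Theorem 2.1:** *For graphs with nonnegative real weights, tasks 1 and 2 are polynomially equivalent. Task 2 can be solved with at most $2n$ oracle calls and $O(nm)$ steps in all.*

*Proof:* A solution of task 2 includes one of task 1. Conversely, ask the oracle whether $C$ is optimal, and if it is not, run MERGE.

Among five or more vertices, three lie on the same side of $C$, and the Claim provides the pair $x,y$. So every round can be carried out, and $C$ stays suboptimal. The final inspection therefore finds a heavier cut. By $(*)$, this is also a heavier cut of the original graph.

Each round removes one vertex, so there are fewer than $n$ rounds. A round takes $O(m)$ steps and at most two calls, because if two of the three pairs fail, the third must work. □

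The procedure only forms sums of input weights. For rational weights it is thus polynomial in the bit model as well.

## 3 Approximation by Means of the Oracle

If the weights are integers, every improvement gains at least $1$. Starting from the empty cut, we then reach an optimal cut, and recognize it, after at most $w(E)+1$ applications of Theorem 2.1. Real weights are reduced to this case by rounding.

**Corollary 3.1:** *Let the weights be nonnegative reals, let $C^*$ be an optimal cut, and let $0<\epsilon\le 1$. Given the oracle, a cut $C$ with $w(C)\ge(1-\epsilon)\,w(C^*)$ can be found with $O(nm/\epsilon)$ calls and $O(nm^2/\epsilon)$ steps.*

*Proof:* We may assume $w(E)>0$. Put
$$\theta=\frac{\epsilon\, w(E)}{2m},\qquad u(e)=\lfloor w(e)/\theta\rfloor\quad (e\in E).$$
Then $u(E)\le 2m/\epsilon$. Hence $u$ can be computed by repeated subtraction, and a cut $C$ that is optimal for $u$ can be found, within the stated bounds. We have
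$$w(C)\ \ge\ \theta\, u(C)\ \ge\ \theta\, u(C^*)\ \ge\ w(C^*)-m\theta\ =\ w(C^*)-\epsilon\,\frac{w(E)}2 .$$
A uniformly random bipartition cuts each edge with probability $1/2$, so $w(E)/2\le w(C^*)$. The assertion follows. □

The choice $\epsilon=1/m$ gives the ratio $1-1/m$ of [2]. It takes $O(nm^3)$ steps, which is $O(m^4)$, against $O(m^4\log m)$ there.

## 4 Graphs without Weights

Now suppose that the oracle accepts only simple unweighted graphs. Merging creates integer weights, which we simulate by paths.

**Lemma 4.1:** *Let $H$ be a connected graph with positive integer weights of sum $M$. Whether a given cut of $H$ is optimal can be decided by one call on a simple unweighted graph with $3M$ edges, constructed in $O(M)$ steps.*

*Proof:* Form $\tilde H$ by replacing each edge $xy$, of weight $k$ say, by $k$ paths of length three from $x$ to $y$, all with new inner vertices.

Take a bipartition of $H$, with cut $D$, and extend it to $\tilde H$. A path has an odd number of cut edges exactly when $D$ separates its ends. So it contributes at most $3$ if its ends are separated, and at most $2$ otherwise. These bounds are attained on all paths at once by placing the inner vertices so that the first two edges of each path are cut. The resulting cut $\tilde D$ is thus a best extension of $D$, and
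$$|\tilde D|=2M+w(D).$$
Every bipartition of $\tilde H$ extends one of $H$. Therefore $D$ is optimal in $H$ if and only if $\tilde D$ is optimal in $\tilde H$. □

**Proposition 4.2:** *Given an optimality oracle for simple unweighted graphs, a suboptimal cut of such a graph can be improved with at most $2n$ calls, and an optimal cut can be found with $O(nm)$ calls, both in polynomial time. Consequently, recognizing optimal cuts in simple unweighted graphs is NP-hard under polynomial time Turing reductions.*

*Proof:* Give every edge weight $1$. All graphs queried in Theorem 2.1 then have positive integer weights of sum at most $m$, so Lemma 4.1 answers each query with one call. At most $m$ improvements lead from the empty cut to an optimal one.

Finally, it is NP-complete to decide whether a simple unweighted graph has a cut with at least a given number of edges [1]. Connectedness is no restriction, since components can be treated separately. □

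## 5 Remarks

1. The proof in [2] first locates a factor by which the weights outside $C$ must be scaled for $C$ to be on the verge of optimality. It then perturbs two sequences of graphs, treating edges inside and outside $C$ by separate procedures with four claims each. The single Claim of Section 2 replaces all of this.

   The closest later work we know is by Schulz [4]. He proves that fifteen problems on 0/1-polytopes, among them testing optimality and augmentation, are polynomially equivalent. We have not had the full text of that chapter at hand, so our comparison is with the natural argument in that setting. There one tries to fix each coordinate at its present value by a large change in the objective, and reads off a better solution from the attempts that failed. Keeping an edge out of a cut in this way calls for a negative weight, so a further step is needed for the oracle considered here. MERGE needs no large constant, no negative weight and no record of failed attempts. Unlike [4], it relies on the structure of cuts.

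2. Several ingredients are borrowed. Merging vertices under the control of an oracle is a folklore way of finding a graph colouring from a colourability test. What we add is the observation that a merge can preserve the given cut and an unknown better one together. The rounding in Section 3 is the standard one from knapsack approximation [3]. Paths of length three are used in [2] to simulate edges of weight $2$, and Lemma 4.1 applies the same device to all edges.

3. Corollary 2.2 of [2] also bounds the gain of an improvement, and this bound can be retained. Let $\Delta$ be the least positive edge weight. Let $w_\beta$ arise from $w$ by multiplying the weights outside $C$ by $\beta\in[0,1]$, and suppose that $C$ is suboptimal for $w_\beta$. Theorem 2.1 yields a cut $C'$ with $w_\beta(C')>w_\beta(C)=w(C)$. Such a cut must contain an edge of positive weight outside $C$, so
$$w(C')\ge w_\beta(C')+(1-\beta)\Delta>w(C)+(1-\beta)\Delta.$$

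4. For nonnegative integer weights below $2^L$, bit scaling as in [5] gives an exact optimum with $O(nmL)$ calls. Put $w_k=\lfloor w/2^k\rfloor$ for $k=L,\dots,0$, so that $w_L=0$ and $w_0=w$. If $C$ is optimal for $w_{k+1}$, then every cut $D$ satisfies
$$w_k(D)\le 2w_{k+1}(D)+m\le 2w_{k+1}(C)+m\le w_k(C)+m.$$
Hence at most $m$ improvements lead from $C$ to an optimum for $w_k$.

5. In [2] a cut is described as a minimal cutset, but the estimate $w(C^*)\ge w(E)/2$ used there requires the usual definition, which we have followed. The equivalence of tasks 1 and 2 also holds if both refer only to *bonds*, that is, cuts whose two sides are nonempty and connected.

   Indeed, $(*)$ remains true for bonds when $xy$ is an edge. Given a suboptimal bond $C$, keep merging the ends of an edge outside $C$ as long as this can be done with $C$ staying suboptimal. This takes $O(nm)$ calls. Afterwards every heavier bond contains all edges outside $C$, and so it properly 2-colours both sides of $C$. These sides are connected, so each has just one such colouring up to exchange of colours. Only two candidates remain, and one of them is a heavier bond.
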